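\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{question}{Research Question}

\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mA}{\tilde{\bm{A}}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mO}{\bm{O}}
\newcommand{\mP}{\bm{P}_{(1)}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}

\title{Understanding Rank Collapse of Graph Convolutions\\ Through Compactness}
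\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep message-passing neural networks (MPNNs) tend to produce node representations of nearly low rank. The main theorem of \citet{roth2026} explains this for linear MPNNs. For any aggregation matrix and any sequence of feature transformations, the normalized representations approach the dominant generalized eigenspace of the aggregation in probability. We prove this theorem in a few lines. Following a classical idea of Furstenberg, we normalize the accumulated aggregations and feature transformations and pass to a subsequence on which both converge. In the limit, the claim is an exact identity. The proof needs no vectorization, no singular value decomposition, and no estimate of a probability. It also gives a necessary and sufficient condition for collapse under layer-dependent aggregations. A separate short argument shows that the convergence holds for almost every input and determines its exact rate.
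\end{abstract}

\section{Introduction}

\subsection{Motivation}
MPNNs process graph-structured data by alternately mixing information between nodes and between feature channels. Without activation functions, many of them take the form
\begin{equation}
\label{eq:update}
\mX^{(k)} = \mA\mX^{(k-1)}\mW^{(k)},
\end{equation}
with node representations $\mX^{(k)}\in\R^{n\times d}$, an aggregation matrix $\mA\in\R^{n\times n}$, and feature transformations $\mW^{(k)}\in\R^{d\times d}$. Theorem~3.5 of \citet{roth2026} states that the columns of $\mX^{(l)}/\norm{\mX^{(l)}}_F$ approach a subspace determined by $\mA$ alone. It is the central result of that thesis and contains its theorems on rank collapse and over-smoothing as special cases.

The difficulty is that the feature transformations are arbitrary. They may be singular, and their product need not converge or have a growth rate. At each depth, this product can suppress the dominant component of some inputs, and these inputs change with the depth. The existing proof tracks them layer by layer. This leads to the following question:

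\begin{question}
Can rank collapse be proven for arbitrary feature transformations without analyzing their product?
\end{question}

\subsection{Main Contributions and Outline}
We show that it can. All we use about the product is that it is non-zero, so that it can be scaled onto a compact sphere. After reviewing related work (Section~\ref{sec:related}) and fixing notation (Section~\ref{sec:fundamentals}), we prove the full theorem in Section~\ref{sec:main}. Sections~\ref{sec:layer} and~\ref{sec:rate} contain two extensions, on which this proof does not depend.

\section{Related Work}
\label{sec:related}

\paragraph{Shared Feature Transformations}
\citet{li2018} described over-smoothing through the powers of the aggregation matrix. \citet{digiovanni2023} studied normalized representations for a symmetric feature transformation $\mW$ that is shared by all layers. \citet{roth2024} gave a short proof for shared $\mW$ by viewing \eqref{eq:update} as power iteration with $\mW^\top\otimes\mA$. This view is not available when $\mW^{(k)}$ varies with $k$.

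\paragraph{Random Feature Transformations}
For independent and identically distributed $\mW^{(k)}$ and primitive aggregation matrices, \citet{chen2025} obtained the exact rate of over-smoothing from the multiplicative ergodic theorem. \citet{zhang2025} proved a related result for invertible random weights and a unique dominant eigenvalue. Both require moment conditions, and neither covers an arbitrary sequence of weights.

\paragraph{Arbitrary Feature Transformations}
The closest work is \citet{roth2026}, which develops the analysis of \citet{roth2023}. We know of no other approach that covers the full statement. The proof vectorizes the update, takes the singular value decomposition of $\mW^{(1)}\cdots\mW^{(l)}$ for each $l$, and expands the input in a depth-dependent Kronecker basis. It then bounds three norms separately and confines the exceptional inputs to slabs of shrinking measure. This is carried out for the symmetrically normalized adjacency matrix and then adapted to general $\mA$ using estimates for Jordan blocks.

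\paragraph{Limits of Normalized Matrices}
Extracting a non-zero limit from normalized matrices, and working outside its kernel, is an idea of \citet{furstenberg1973,furstenberg1976}. The resulting maps are known as quasi-projective transformations and were developed further by \citet{goldsheid1989}. Our contribution is the observation that this idea replaces all of the depth-dependent estimates above. We do not invoke any result of that theory.

\section{Fundamentals}
\label{sec:fundamentals}

\paragraph{Notation}
We write $\norm{\cdot}_F$ and $\norm{\cdot}_2$ for the Frobenius and spectral norms. As in \citet{roth2026}, the matrices $\mA$ and $\mW^{(k)}$ are fixed, and the input $\mX^{(0)}$ is random. With $\mO^{(l)}=\mW^{(1)}\cdots\mW^{(l)}$, we have
\begin{equation}
\label{eq:unrolled}
\mX^{(l)}=\mA^l\mX^{(0)}\mO^{(l)}.
\end{equation}
Let $\rho$ be the spectral radius of $\mA$. We assume throughout that $\rho>0$ and that $\mO^{(l)}\neq\bm{0}$ for all $l$. This is implicit in the original statement: otherwise, $\mX^{(l)}$ is eventually zero for every input and cannot be normalized.

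We call an eigenvalue of $\mA$ \emph{dominant} if it has magnitude $\rho$. Let $\mR$ be the projection that is zero on the generalized eigenspaces of the dominant eigenvalues and the identity on all other generalized eigenspaces. It commutes with $\mA$, and it is real because conjugate eigenvalues have equal magnitude. The spectral radius $\rho_2$ of $\mR\mA$ is the largest magnitude of a non-dominant eigenvalue, or zero if there is none. Hence $\rho_2<\rho$. The columns of $\mP$ form a real basis of the dominant subspace $\ker\mR$.

\paragraph{Elementary Facts}
The proof of the main theorem uses three textbook facts.
\begin{enumerate}
\item[(F1)] The spectral radius of a square matrix is at most its Frobenius norm. If the spectral radius is less than one, the powers of the matrix tend to zero \citep[Section~5.6]{horn2013}.
\item[(F2)] If $\mB\in\R^{q\times n}$ and $\mC\in\R^{d\times d}$ are non-zero, then $\mB\mX\mC\neq\bm{0}$ for almost every $\mX\in\R^{n\times d}$. Indeed, a non-zero row $\vu^\top$ of $\mB$ and a non-zero column $\vv$ of $\mC$ give the entry $\vu^\top\mX\vv$, which vanishes only on a hyperplane.
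\item[(F3)] A sequence of random variables tends to zero in probability if every subsequence has a further subsequence that tends to zero almost surely \citep[Section~2.3]{durrett2019}.
\end{enumerate}
By (F2), almost every input satisfies $\mX^{(l)}\neq\bm{0}$ for all $l$.

\section{A Study of Rank Collapse Through Limit Points}

\subsection{The Effect of a Fixed Aggregation}
\label{sec:main}
Suppose for a moment that the two outer factors in \eqref{eq:unrolled} converge after normalization. The deep network then acts, up to scale, like a single layer $\mX\mapsto\mB\mX\mC$. The columns of its output lie in the range of $\mB$, whatever $\mC$ is. Compactness provides this situation along subsequences, and convergence in probability requires no more:

\begin{theorem}[Collapse onto the dominant subspace; {\citealp[Theorem~3.5]{roth2026}}]
\label{thm:main}
Let $\mX^{(k)}=\mA\mX^{(k-1)}\mW^{(k)}$ for any $\mA$ and $\mW^{(k)}$ as in Section~\ref{sec:fundamentals}. Let $\mX^{(0)}$ be uniformly distributed on $[-m,m]^{n\times d}$ for some $m>0$, or let it have any other density. Then there are matrices $\mV^{(l)}$, depending on $\mX^{(0)}$, such that
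\begin{equation}
\label{eq:claim}
\plim_{l\to\infty}\left\lVert\frac{\mX^{(l)}}{\norm{\mX^{(l)}}_F}-\mP\mV^{(l)}\right\rVert_F=0.
\end{equation}
\end{theorem}

\begin{proof}
Since $\mI-\mR$ maps into $\ker\mR$, we can define $\mV^{(l)}$ by $\mP\mV^{(l)}=(\mI-\mR)\mX^{(l)}/\norm{\mX^{(l)}}_F$. The norm in \eqref{eq:claim} then equals
\begin{equation}
\label{eq:delta}
\delta_l=\frac{\norm{\mR\mA^l\mX^{(0)}\mO^{(l)}}_F}{\norm{\mA^l\mX^{(0)}\mO^{(l)}}_F}.
\end{equation}
By compactness of unit spheres, every subsequence of depths has a further subsequence along which
\begin{equation}
\label{eq:limits}
\frac{\mA^l}{\norm{\mA^l}_F}\to\mB\neq\bm{0}
\qquad\text{and}\qquad
\frac{\mO^{(l)}}{\norm{\mO^{(l)}}_F}\to\mC\neq\bm{0}.
\end{equation}
This choice does not involve $\mX^{(0)}$. We have $\mR\mB=\bm{0}$, because $\mR\mA^l=(\mR\mA)^l$ and (F1) give
\[
\frac{\norm{\mR\mA^l}_F}{\norm{\mA^l}_F}\leq\norm{(\mR\mA/\rho)^l}_F\to0.
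\]
Now divide the numerator and denominator of \eqref{eq:delta} by $\norm{\mA^l}_F\norm{\mO^{(l)}}_F$. Along the further subsequence,
\begin{equation}
\label{eq:key}
\delta_l\to\frac{\norm{\mR\mB\mX^{(0)}\mC}_F}{\norm{\mB\mX^{(0)}\mC}_F}=0
\end{equation}
almost surely, since the denominator is almost surely non-zero by (F2). The claim follows from (F3).
\end{proof}

Singular feature transformations, complex or repeated dominant eigenvalues, and non-trivial Jordan blocks need no separate treatment. The exceptional inputs, which otherwise move with the depth, are contained in one fixed hyperplane once the subsequence is chosen.

The proof also identifies the exact requirement on the input distribution. It only uses that $\vu^\top\mX^{(0)}\vv\neq0$ almost surely for each pair of unit vectors $\vu,\vv$. If this fails for some pair, take $\mA=\mI+\vu\vu^\top$ and $\mW^{(k)}=\vv\vv^\top$. On the event $\vu^\top\mX^{(0)}\vv=0$, we have $\mR\mX^{(l)}=\mX^{(l)}=\mX^{(0)}\vv\vv^\top$ for all $l\geq1$. Thus, with positive probability, $\delta_l$ is either undefined or equal to one at every depth.

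\subsubsection*{Rank Collapse and Over-Smoothing}
Let $\bm{A}$ and $\bm{D}$ be the adjacency and degree matrices of a connected, undirected, non-bipartite graph, and let $\bm{A}_{\mathrm{sym}}=\bm{D}^{-1/2}\bm{A}\bm{D}^{-1/2}$. The Dirichlet energy is $E(\mX)=\tr(\mX^\top(\mI-\bm{A}_{\mathrm{sym}})\mX)$. The familiar consequences from \citet{roth2026} follow directly:

\begin{corollary}[Rank collapse and over-smoothing]
\label{cor:smooth}
In Theorem~\ref{thm:main}, suppose that $\mA$ has a single dominant eigenvalue, which is algebraically simple with eigenvector $\vu$. Then the distance of $\mX^{(l)}/\norm{\mX^{(l)}}_F$ to $\{\vu\vv^\top\mid\vv\in\R^d\}$ tends to zero in probability. For $\mA=\bm{A}_{\mathrm{sym}}$, this holds with $\vu=\bm{D}^{1/2}\bm{1}$, and $E(\mX^{(l)}/\norm{\mX^{(l)}}_F)$ tends to zero in probability.
\end{corollary}

\begin{proof}
The first claim is the case $\mP=\vu$. By the Perron--Frobenius theorem, the eigenvalue $1$ of $\bm{A}_{\mathrm{sym}}$ is simple and is the only dominant one. Its eigenvector is $\bm{D}^{1/2}\bm{1}$. Here $\mR$ is an orthogonal projection, and $\mI-\bm{A}_{\mathrm{sym}}$ vanishes on its kernel and has eigenvalues in $[1-\rho_2,1+\rho_2]$ on its range. Therefore,
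\begin{equation}
\label{eq:energy}
(1-\rho_2)\,\delta_l^2\leq E\left(\frac{\mX^{(l)}}{\norm{\mX^{(l)}}_F}\right)\leq(1+\rho_2)\,\delta_l^2,
\end{equation}
which gives the last claim.
\end{proof}

\subsection{The Effect of Layer-Dependent Aggregations}
\label{sec:layer}
The spectrum of $\mA$ entered the proof only through $\mR\mB=\bm{0}$. We can therefore let the aggregation vary with the layer and ask for collapse onto the kernel of any matrix. This happens exactly when the product of the aggregations itself collapses:

\begin{proposition}[Collapse depends only on the aggregations]
\label{prop:criterion}
Let $\mX^{(k)}=\mA^{(k)}\mX^{(k-1)}\mW^{(k)}$ for fixed matrices such that $\mB^{(l)}=\mA^{(l)}\cdots\mA^{(1)}$ and $\mO^{(l)}$ are non-zero for all $l$. Let $\mX^{(0)}$ have a density. Then, for every $\mQ\in\R^{q\times n}$,
\[
\plim_{l\to\infty}\frac{\norm{\mQ\mX^{(l)}}_F}{\norm{\mX^{(l)}}_F}=0
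\quad\Longleftrightarrow\quad
\lim_{l\to\infty}\frac{\norm{\mQ\mB^{(l)}}_F}{\norm{\mB^{(l)}}_F}=0.
\]
\end{proposition}

\begin{proof}
Consider a subsequence on which the normalizations of $\mB^{(l)}$ and $\mO^{(l)}$ converge to $\mB$ and $\mC$. As in \eqref{eq:key}, the left ratio tends to $\norm{\mQ\mB\mX^{(0)}\mC}_F/\norm{\mB\mX^{(0)}\mC}_F$ almost surely along it. If the right condition holds, then $\mQ\mB=\bm{0}$ for every such subsequence, and compactness and (F3) give the left condition. If it fails, compactness gives such a subsequence with $\mQ\mB\neq\bm{0}$. The limit is then almost surely positive by (F2), so the left condition fails.
\end{proof}

As an example, let all $\mA^{(k)}$ be row-stochastic, with weight at least $\epsilon>0$ on every edge of a common strongly connected and aperiodic graph. For some $N$, any two nodes are joined by a walk of length $N$. Every product of $N$ consecutive aggregations thus has all entries at least $\epsilon^N$. It multiplies the spread $\max_i x_i-\min_i x_i$ of a vector by at most $1-\epsilon^N$, and no single aggregation increases this spread. Hence $\mQ\mB^{(l)}\to\bm{0}$ for $\mQ=\mI-\bm{1}\bm{1}^\top/n$. Also, $\norm{\mB^{(l)}}_F\geq1$ because $\mB^{(l)}\bm{1}=\bm{1}$. The normalized representations therefore approach matrices with constant columns in probability. This recovers the result on prescribed attention weights in \citet[Proposition~3.10]{roth2026}.

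\subsection{The Rate of Collapse}
\label{sec:rate}
Compactness gives no rate. Alongside the main theorem, \citet[Propositions~3.5 and~3.6]{roth2026} states two further results for $\bm{A}_{\mathrm{sym}}$: convergence for almost every input when the feature transformation is shared, and a rate for the Dirichlet energy. We now obtain both in general. For this, we keep the idea of that work to test the input against top singular vectors. We apply it directly to $\mA^l$ and add the Borel--Cantelli lemma:

\begin{proposition}[Exact rate for almost every input]
\label{prop:rate}
For any $\mA$ and $\mW^{(k)}$ as in Section~\ref{sec:fundamentals} and almost every $\mX^{(0)}$, the error \eqref{eq:delta} satisfies
\[
\lim_{l\to\infty}\delta_l^{1/l}=\frac{\rho_2}{\rho}<1.
\]
\end{proposition}

\begin{proof}
Fix any sequence $\mM_l\in\R^{n\times n}$. We claim that, for almost every $\mX$ and all sufficiently large $l$,
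\begin{equation}
\label{eq:sandwich}
l^{-2}\,\norm{\mM_l}_2\norm{\mO^{(l)}}_2
\leq\norm{\mM_l\mX\mO^{(l)}}_F
\leq\norm{\mX}_F\,\norm{\mM_l}_2\norm{\mO^{(l)}}_2.
\end{equation}
The upper bound always holds. For the lower bound, choose unit vectors with $\bm{a}_l^\top\mM_l=\norm{\mM_l}_2\,\vu_l^\top$ and $\mO^{(l)}\bm{b}_l=\norm{\mO^{(l)}}_2\,\vv_l$. Then
\[
\norm{\mM_l\mX\mO^{(l)}}_F\geq|\bm{a}_l^\top\mM_l\mX\mO^{(l)}\bm{b}_l|
=\norm{\mM_l}_2\norm{\mO^{(l)}}_2\,|\vu_l^\top\mX\vv_l|.
\]
If $\mX$ has independent standard normal entries, then $\vu_l^\top\mX\vv_l$ is standard normal. The event $|\vu_l^\top\mX\vv_l|<l^{-2}$ thus has probability at most $l^{-2}$. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. The Gaussian and Lebesgue measures have the same null sets, which proves \eqref{eq:sandwich}.

Apply \eqref{eq:sandwich} to $\mM_l=\mR\mA^l$ and to $\mM_l=\mA^l$. The factor $\norm{\mO^{(l)}}_2$ cancels, so for almost every $\mX^{(0)}$ and all large $l$,
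\[
\frac{1}{l^2\norm{\mX^{(0)}}_F}\cdot\frac{\norm{(\mR\mA)^l}_2}{\norm{\mA^l}_2}
\leq\delta_l\leq
l^2\norm{\mX^{(0)}}_F\cdot\frac{\norm{(\mR\mA)^l}_2}{\norm{\mA^l}_2}.
\]
Take $l$-th roots. The claim follows from Gelfand's formula, by which $\norm{\mM^l}_2^{1/l}$ tends to the spectral radius of $\mM$ \citep[Section~5.6]{horn2013}.
\end{proof}

Convergence in probability in Theorem~\ref{thm:main} can thus be replaced by almost sure convergence, with no need to share the feature transformations. By \eqref{eq:energy}, the normalized Dirichlet energy for $\bm{A}_{\mathrm{sym}}$ decays at the exact exponential rate $\rho_2^2$. The rate that \citet{chen2025} found for random weights holds for every fixed sequence of weights with non-zero products.

\section{Conclusion and Future Work}
Rank collapse of linear MPNNs follows from one observation. Every limit point of the normalized network is a non-zero linear map whose outputs have columns in the dominant subspace of the aggregation. This proves the main theorem of \citet{roth2026} in full generality and explains why the feature transformations cannot affect its conclusion.

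Our arguments use that the network is linear and is fixed before the input is drawn. They do not cover activation functions or attention weights computed from the input. In those settings, the limit maps need not be linear, and it remains to determine when they vanish only on a set of measure zero.

\end{document}
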